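\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cnorm}[1]{\lVert#1\rVert_{\rm c}}
\newcommand{\simplex}{\Delta_m}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[1]

\title{Nash Gradient Aggregation Is Optimally Stable\\among Scale-Invariant Rules}
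\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum-norm combination of $m$ task gradients is only $1/2$-H\"older continuous in those gradients. We show that the simplex-normalized Nash direction, which is also the return of a risk-budgeting portfolio, is globally Lipschitz. Its constant is exactly the reciprocal of the smallest budget share, and so equals $m$ for equal budgets. The bound needs no assumption on rank, conditioning, or gradient size. It holds across Pareto stationary points, where the Nash weights cease to exist.

Could another rule be more stable? In every dimension $p\ge3$, we prove that a continuous scale-invariant choice from the gradient hull must coincide with a risk-budgeting rule on parallel gradients. It follows that no such choice can avoid conflicts and have constant below $m$. In the plane, constant $4$ is possible for every $m$. If the update may leave the hull, the optimal constant has order $\sqrt{\min\{m,p\}}$, and a rescaled Nash direction attains this order when $p\ge m$. Without scale invariance, order $\sqrt{\log m}$ suffices.
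\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

How far can a multi-task update move when the task gradients move a little? Gradients change from one iterate to the next and from one batch to another. The multiple-gradient descent algorithm (MGDA) takes the shortest vector in their convex hull, and a change of size $\varepsilon$ can move that vector by order $\sqrt\varepsilon$. Nash multi-task learning (Nash-MTL) appears more fragile still, since its weights diverge as training approaches a Pareto stationary point.

To state what actually happens, let $G\in\R^{p\times m}$ have the task gradients $g_i$ as columns, and fix positive budget shares $\beta_i$ that sum to one. When a strict common descent direction exists, the Nash weights and the normalized update are given by
\begin{equation}\label{eq:nash}
 a_i\,g_i^\top Ga=\beta_i,\qquad a>0,\qquad
 N_\beta(G)=\frac{Ga}{\one^\top a}.
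\end{equation}
Otherwise we set $N_\beta(G)=0$. With $\beta_{\min}=\min_i\beta_i$, we prove that any two gradient matrices satisfy
\begin{equation}\label{eq:main}
 \norm{N_\beta(G)-N_\beta(G')}\le\frac1{\beta_{\min}}\max_i\norm{g_i-g_i'},
\end{equation}
and that the constant cannot be lowered. If the columns are centered asset returns, viewed as vectors in $L^2$, then $N_\beta(G)$ is the centered return of the risk-budgeting portfolio. Thus \eqref{eq:main} is also a sharp stability bound for risk parity.

\paragraph{Comparing with every other rule.}
Equal budgets give the constant $m$. One reason to use Nash-MTL is that its direction does not depend on the units of each loss. We show that this invariance alone forces the factor $m$. The table gives the smallest Lipschitz constant among updates that conflict with no task. In the last column the update need only lie in the span of the gradients and be at least as long as the MGDA vector.
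\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & Update in the gradient hull & Length left free\\
\midrule
Scale invariant, $p\ge3$ & exactly $m$ & $\Theta(\sqrt{\min\{m,p\}})$\\
Scale invariant, $p\le2$ & between $1$ and $4$ & between $1$ and $4$\\
No invariance, $p\ge\log_2m$ & $\Theta(\sqrt{\log m})$ & $\Theta(\sqrt{\log m})$\\
\bottomrule
\end{tabular}
\end{center}
In the usual regime $p\ge m$, the equal-budget Nash direction attains both entries of the first row.

\paragraph{Relation to existing work.}
Navon et al.~\cite{navon} introduce Nash-MTL. Hu, Ho, and Yu~\cite{hu} prove convergence for non-conflicting updates in the gradient hull, which is the class in our first column. They also observe experimentally that simplex normalization stabilizes Nash-MTL. Our starting point is Zhao~\cite{zhao}, who identifies the normalized weights with a risk-budgeting portfolio in the formulation of Spinu~\cite{spinu}. Proposition~6.2 of \cite{zhao} bounds the change in the unnormalized weights, with a constant that diverges near stationarity.

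For MGDA, Svaiter~\cite{svaiter} proves that the H\"older exponent $1/2$ is optimal. Huang and Chen~\cite{huang} obtain a Lipschitz bound for bounded gradients that stay away from affine dependence. We know of no earlier global Lipschitz bound for the Nash direction, and no earlier lower bound for the class of scale-invariant rules. That class also contains the central descent direction of Oliveira and Takahashi~\cite{oliveira}. The closest classical problem is to select a point from each convex body in $\R^p$, where the Steiner point has the optimal Lipschitz order $\sqrt p$~\cite{yost}. Other borrowed tools are credited where they are used.

\paragraph{Roadmap.}
Section~\ref{sec:rules} defines the rules being compared. Section~\ref{sec:nash} proves \eqref{eq:main} and applies it to the Nash flow and to covariance error. Section~\ref{sec:rigid} recovers budgets from scale invariance and deduces that $m$ is optimal. Section~\ref{sec:length} removes the restriction to the hull, and Section~\ref{sec:entropy} removes scale invariance. Section~\ref{sec:conclusion} records what is left undetermined. Appendix~\ref{app:example} compares Nash-MTL and MGDA on two tasks.

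\section{Descent rules and their sensitivity}\label{sec:rules}

The zero update is perfectly stable, so a comparison must first say which updates are allowed. We fix the requirements, recall the Nash weights, and reduce global bounds to derivative estimates.

\subsection{Notation and the requirements on a rule}
Throughout, $m\ge2$, vector norms are Euclidean, and $\simplex$ is the probability simplex. We measure perturbations and stationarity by
\[
 \cnorm G=\max_i\norm{g_i},\qquad \chi(G)=\min_{w\in\simplex}\norm{Gw}.
\]
Since $\norm{Gw}\le\cnorm G$ on the simplex, $\chi$ is $1$-Lipschitz for this norm. Cauchy--Schwarz gives
\begin{equation}\label{eq:witness}
 \chi(G)\ge\min_i g_i^\top v/\norm v\qquad(v\ne0).
\end{equation}
If $\chi>0$, the unit vector $h$ along the shortest point of the hull satisfies $g_i^\top h\ge\chi$ for all $i$, by the optimality condition for that point.

\begin{definition}[Descent rules]\label{def:rule}
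A \emph{descent rule} is a map $A:\R^{p\times m}\to\R^p$ such that, for every $G$,
\[
 A(G)\in\operatorname{span}\{g_1,\ldots,g_m\},\qquad
 G^\top A(G)\ge0,\qquad \norm{A(G)}\ge\chi(G).
\]
It is a \emph{simplex rule} if $A(G)$ always lies in the convex hull of the columns. A map is \emph{scale invariant} if $A(GD)$ is a positive multiple of $A(G)$ whenever $\chi(G)>0$ and $D$ is a positive diagonal matrix. We write
\[
 \Lip(A)=\sup_{G\ne G'}\frac{\norm{A(G)-A(G')}}{\cnorm{G-G'}}.
\]
\end{definition}
Quinton and Rey~\cite{quinton} call the first two properties \emph{weighted} and \emph{non-conflicting}. The third prevents a rule from gaining stability by shrinking its output, and it is automatic in the hull. No symmetry between tasks or under rotations is assumed. Comparing the zero matrix with $m$ copies of a unit vector shows that every descent rule has $\Lip(A)\ge1$.

\subsection{The normalized Nash direction}
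We use one result from \cite[Theorem~3.2]{zhao}. The equations in \eqref{eq:nash} have a positive solution if and only if $\chi(G)>0$, and the solution is then unique. Put
\[
 u=Ga,\qquad s=\one^\top a,\qquad w=a/s,\qquad N_\beta(G)=Gw=u/s .
\]
Summing the equations gives $\norm u=1$. Each task has gain $g_i^\top u=\beta_i/a_i\ge\beta_{\min}/s$, so \eqref{eq:witness} yields
\begin{equation}\label{eq:length}
 \chi(G)\le\norm{N_\beta(G)}=1/s\le\chi(G)/\beta_{\min}.
\end{equation}
Replacing $G$ by $GD$ replaces $a$ by $D^{-1}a$ and preserves $u$. Hence $N_\beta$ is a scale-invariant simplex rule. The Jacobian of $a\mapsto G^\top Ga-\beta/a$ is $G^\top G+\diag(\beta_i/a_i^2)$, which is positive definite. By the implicit function theorem, $a$ is smooth on $\{\chi>0\}$.

\subsection{Passing through stationary points}
A dot will always denote differentiation along a segment $G(t)=G+tE$ with $\cnorm E=1$. In particular, $\norm{\dot g_i}\le1$, and $|\dot\chi|\le1$ almost everywhere.

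\begin{lemma}[From derivatives to a global bound]\label{lem:glue}
Suppose $\norm{A(G)}\le C\chi(G)$ for some $C$ and all $G$. Suppose also that, along every such segment in $\{\chi>0\}$, the map $A$ is locally Lipschitz with $\norm{\dot A}\le\Lambda$ almost everywhere. Then $\Lip(A)\le\Lambda$.
\end{lemma}
\begin{proof}
Join $G$ to $G'$ by a segment of length $T=\cnorm{G-G'}$. If $\chi$ stays positive, integrate. Otherwise let $t_1\le t_2$ be the first and last times at which $\chi=0$. The map $A$ vanishes and is continuous at both times. Integrating over the two end pieces gives $\norm{A(G)}\le\Lambda t_1$ and $\norm{A(G')}\le\Lambda(T-t_2)$. Their sum is at most $\Lambda T$.
\end{proof}

\section{The exact Lipschitz constant of the Nash direction}\label{sec:nash}

Near stationarity, both the weights and the unit direction can change quickly. One identity controls the two changes together, and division by $s$ cancels their growth.

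\subsection{Differentiating the budget equations}
\begin{lemma}[Local sensitivity]\label{lem:local}
Assume $\chi(G)>0$ and put $\kappa=\sum_iw_i^2/\beta_i$. Then
\[
 \norm{\dot N_\beta}\le\kappa,\qquad \norm{\dot u}\le s\sqrt\kappa,\qquad \kappa\le1/\beta_{\min}.
\]
\end{lemma}
\begin{proof}
\emph{Derive the identity.}
Write $y_i=\dot a_i/a_i$. Differentiating $a_ig_i^\top u=\beta_i$ and $u=Ga$ gives
\begin{align*}
 \beta_iy_i+a_i\dot g_i^\top u+a_ig_i^\top\dot u&=0,\\
 \sum_iy_ia_ig_i&=\dot u-\sum_ia_i\dot g_i .
\end{align*}
Multiply the first line by $y_i$, sum over $i$, and substitute the second line. The result is
\[
 \norm{\dot u}^2+\sum_i\beta_iy_i^2=\sum_ia_i\dot g_i^\top(\dot u-y_iu).
\]
Set $z_i=\dot u-y_iu$. Since $\norm u=1$, we have $\dot u\perp u$ and $\norm{z_i}^2=\norm{\dot u}^2+y_i^2$. The identity becomes
\begin{equation}\label{eq:energy}
 Z^2:=\sum_i\beta_i\norm{z_i}^2=s\sum_iw_i\,\dot g_i^\top z_i .
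\end{equation}

\emph{Bound the two derivatives.}
Cauchy--Schwarz gives $\sum_iw_i\norm{z_i}\le\sqrt\kappa\,Z$. Thus \eqref{eq:energy} implies $Z\le s\sqrt\kappa$, and $\norm{\dot u}\le Z$ proves the second claim. Since $\dot s/s=\sum_iw_iy_i$, the same vectors describe the normalized update,
\[
 \dot N_\beta=\frac{\dot u}s-\frac{\dot s}{s^2}u=\frac1s\sum_iw_iz_i,
 \qquad
 \norm{\dot N_\beta}\le\frac{\sqrt\kappa\,Z}s\le\kappa .
\]
Finally, $\sum_iw_i^2\le1$ gives $\kappa\le1/\beta_{\min}$.
\end{proof}
For equal budgets, $\kappa=m\norm w^2$. The local bound is therefore $1$ at uniform weights, however ill-conditioned $G$ may be. It approaches $m$ only when one task receives nearly all the weight.

\subsection{The global bound and its sharpness}
\begin{theorem}[Exact Lipschitz constant]\label{thm:nash}
For all $m\ge2$, $p\ge1$, and positive $\beta\in\simplex$,
\[
 \Lip(N_\beta)=1/\beta_{\min}.
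\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:length} and Lemmas~\ref{lem:glue} and~\ref{lem:local}. For the lower bound, take a unit vector $e$ and parallel gradients $g_i=c_ie$ with $c_i>0$. The weights are $a_i=\beta_i/c_i$, so
\begin{equation}\label{eq:harmonic}
 N_\beta([c_1e,\ldots,c_me])=\Bigl(\sum_i\frac{\beta_i}{c_i}\Bigr)^{-1}e .
\end{equation}
Let $G_{j,\varepsilon}$ have column $j$ equal to $\varepsilon e$ and all other columns equal to $e$. Since $N_\beta(G_{j,0})=0$, each $\varepsilon>0$ gives
\begin{equation}\label{eq:ratio}
 \frac{\norm{N_\beta(G_{j,\varepsilon})-N_\beta(G_{j,0})}}{\cnorm{G_{j,\varepsilon}-G_{j,0}}}
 =\frac1{\beta_j+\varepsilon(1-\beta_j)}.
\end{equation}
Choose $j$ with $\beta_j=\beta_{\min}$ and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Flows, covariance error, and ridge regularization}
\begin{corollary}[Bounds without conditioning]\label{cor:uses}
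Write $\Lambda=1/\beta_{\min}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose each $\nabla f_i$ is $L$-Lipschitz on $\R^p$, and let $G(x)$ collect these gradients. The flow $dx/dt=-N_\beta(G(x))$ has a unique global solution from every initial point. Its rest points are the Pareto stationary points. Two solutions satisfy $\norm{x(t)-x'(t)}\le e^{\Lambda Lt}\norm{x(0)-x'(0)}$ for $t\ge0$.
\item Suppose the covariance matrices $Q,Q'\succeq0$ have no nonzero nonnegative null vector. Let $w,w'$ be their portfolios with risk shares $\beta$. With the spectral norm on the right,
\[
 \sqrt{(w'-w)^\top Q(w'-w)}\le(1+\Lambda)\norm{Q^{1/2}-Q'^{1/2}}.
\]
\item For any $G$ and $\lambda>0$, the simplex weights $w_\lambda$ computed from $G^\top G+\lambda I$ satisfy $\norm{Gw_\lambda-N_\beta(G)}\le\Lambda\sqrt\lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a) the vector field is $\Lambda L$-Lipschitz and vanishes exactly where $\chi=0$. Apply the Picard--Lindel\"of theorem and Gr\"onwall's inequality. For (b), take $G=Q^{1/2}$ and $G'=Q'^{1/2}$, and write
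\[
 G(w'-w)=(G-G')w'+N_\beta(G')-N_\beta(G).
\]
For (c), append $m$ rows to $G$, once using the zero matrix and once using $\sqrt\lambda I$. The two matrices are at distance $\sqrt\lambda$. Apply Theorem~\ref{thm:nash} and keep the first $p$ coordinates.
\end{proof}

\section{From scale invariance to risk budgets}\label{sec:rigid}

The factor $1/\beta_{\min}$ comes from the harmonic mean in \eqref{eq:harmonic}. Could a rule avoid it by using the minimum of the $c_i$, as MGDA does? On parallel gradients alone, scale invariance imposes no restriction. We show that tilting the gradients in two further directions forces a harmonic mean.

\subsection{Every continuous rule has budgets}
The proof reduces the problem to additivity, in the spirit of the characterization of weighted means by Acz\'el and Wagner~\cite{aczel}.

\begin{theorem}[Budgets on parallel gradients]\label{thm:rigid}
Let $p\ge3$. Suppose $A$ is continuous and scale invariant on $\{\chi>0\}$, and that $A(G)$ lies in the convex hull of the columns. For each unit vector $e$, there is $\beta\in\simplex$ such that
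\[
 A([c_1e,\ldots,c_me])=\Bigl(\sum_i\frac{\beta_i}{c_i}\Bigr)^{-1}e
 \qquad\text{for all }c>0 .
\]
\end{theorem}
\begin{proof}
For a positive vector $y\in\R^m$, define $\phi(y)$ by $A([e/y_1,\ldots,e/y_m])=e/\phi(y)$. The hull condition gives
\begin{equation}\label{eq:between}
 \min_iy_i\le\phi(y)\le\max_iy_i .
\end{equation}
We must show that $\phi$ is linear.

\emph{Record two vectors in the tilts.}
Complete $e$ to an orthonormal triple $e,e',e''$. Fix positive $x,x'\in\R^m$. For $\eta>0$, let $G_\eta$ have columns $e+\eta x_ie'+\eta x_i'e''$. Then $\chi(G_\eta)\ge1$, and the hull condition gives
\[
 A(G_\eta)=e+\eta\xi_\eta e'+\eta\xi_\eta'e''
\]
for some $\xi_\eta,\xi_\eta'>0$.

\emph{Rescale by a combination of the tilts.}
Take $\lambda,\lambda'\ge0$, not both zero. Put $y=\lambda x+\lambda'x'$ and $D=\diag(1/y_i)$. The functional
\[
 v\longmapsto(\lambda e'+\lambda'e'')^\top v/\eta
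\]
equals one on every column of $G_\eta D$, and hence on $A(G_\eta D)$. Scale invariance makes this vector a multiple of $A(G_\eta)$. The multiple is therefore determined,
\[
 A(G_\eta D)=\frac{A(G_\eta)}{\lambda\xi_\eta+\lambda'\xi_\eta'} .
\]
As $\eta\downarrow0$, the columns of $G_\eta D$ tend to $e/y_i$. Taking the component along $e$ and using continuity gives
\[
 \lambda\xi_\eta+\lambda'\xi_\eta'\longrightarrow\phi(\lambda x+\lambda'x').
\]

\emph{Read off the budgets.}
The numbers $\xi_\eta,\xi_\eta'$ do not depend on $(\lambda,\lambda')$. The choices $(1,0)$ and $(0,1)$ identify their limits as $\phi(x)$ and $\phi(x')$. Thus
\[
 \phi(\lambda x+\lambda'x')=\lambda\phi(x)+\lambda'\phi(x').
\]
Setting $\phi(x-x')=\phi(x)-\phi(x')$ extends $\phi$ to a linear functional $y\mapsto\beta^\top y$. In \eqref{eq:between}, the choice $y=\one$ gives $\sum_i\beta_i=1$. Letting $y$ tend to a coordinate vector gives $\beta_i\ge0$.
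\end{proof}

\subsection{Equal budgets are optimal}
\begin{theorem}[Exact optimality of Nash-MTL]\label{thm:optimal}
Let $m\ge2$ and $p\ge3$. Every scale-invariant simplex rule satisfies $\Lip(A)\ge m$. Equal-budget Nash-MTL attains equality. Any other rule attaining equality agrees with it whenever the gradients are positive multiples of one vector.
\end{theorem}
\begin{proof}
Assume $\Lip(A)<\infty$, fix a unit vector $e$, and take $\beta$ from Theorem~\ref{thm:rigid}. Consider again the matrices $G_{j,\varepsilon}$. For $\varepsilon<0$, the vector $A(G_{j,\varepsilon})$ is a multiple of $e$ with nonnegative inner product against both $e$ and $-e$. It is therefore zero, and continuity gives $A(G_{j,0})=0$. The calculation in \eqref{eq:ratio} now applies to $A$. Letting $\varepsilon\downarrow0$ yields
\[
 \beta_j\Lip(A)\ge1\qquad(j=1,\ldots,m).
\]
Summing gives $\Lip(A)\ge m$, with equality only if every $\beta_j=1/m$. Theorem~\ref{thm:nash} shows that the bound is attained.
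\end{proof}

Choueifaty, Froidure, and Reynier~\cite{choueifaty} ask that a portfolio rule be unaffected by leveraging an asset and by listing an asset twice. For long-only, fully invested rules that ignore the order of the assets, these requirements exclude a continuous portfolio return.

\begin{corollary}[Duplicates cannot be ignored]\label{cor:duplicate}
If $m,p\ge3$, no map satisfying the hypotheses of Theorem~\ref{thm:rigid} depends only on the set of distinct columns.
\end{corollary}
\begin{proof}
Fix $i\ne j$. Starting from $[e,\ldots,e]$, halve column $i$, or halve both columns $i$ and $j$. The set of columns is $\{e/2,e\}$ in both cases. Equal outputs would give $1+\beta_i=1+\beta_i+\beta_j$. Then $\beta_j=0$ for every $j$, a contradiction.
\end{proof}

\subsection{The plane is an exception}
The three dimensions in Theorem~\ref{thm:optimal} are necessary.

\begin{proposition}[A planar rule]\label{prop:plane}
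For $p\le2$ and every $m$, there is a scale-invariant simplex rule with $\Lip(A)\le4$.
\end{proposition}
\begin{proof}
It suffices to treat $p=2$, since a simplex rule restricts to a line. When $\chi>0$, the gradients generate a sector of half-angle $\theta<\pi/2$. Let $u$ be its unit bisector and $u^\perp$ a unit normal to $u$. Define
\[
 q_i=g_i^\top u,\qquad q_-=\min_iq_i,\qquad q_+=\max_iq_i,\qquad
 H=\frac2{1/q_-+1/q_+},\qquad A(G)=Hu .
\]
Set $A=0$ when $\chi=0$. This map is scale invariant and non-conflicting, and $H\le2q_-\le2\chi$.

\emph{The output lies in the hull.}
A compact convex planar set contains the center of its axis-parallel bounding box. To see this, center the box as $[-b,b]\times[-b',b']$, and suppose $\lambda X+\lambda'Y>0$ on the set. By symmetry assume $|\lambda|b\ge|\lambda'|b'$. The set has a point with $\lambda X=-|\lambda|b$, where the functional is nonpositive. This is a contradiction.

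The bounding box of the points $(g_i^\top u^\perp/q_i,\,1/q_i)$ has center $(0,1/H)$. Let $\nu\in\simplex$ express that center as their convex combination. Then $w_i=H\nu_i/q_i$ lies in the simplex and $Gw=Hu$.

\emph{Bound the derivative.}
At almost every time, a maximum or minimum of finitely many locally Lipschitz functions has the derivative of an active one. The polar angle of $g_i$ moves at speed at most $1/\norm{g_i}$. A gradient on an edge of the sector has $\norm{g_i}\ge q_-/\cos\theta$. Hence
\[
 H\norm{\dot u}\le H\cos\theta/q_-\le2\cos\theta,\qquad
 |\dot q_i|\le1+q_i\tan\theta\,\norm{\dot u}.
\]
Differentiating the harmonic mean gives
\[
 |\dot H|\le\frac{H^2}2\Bigl(\frac1{q_-^2}+\frac1{q_+^2}\Bigr)+H\tan\theta\,\norm{\dot u}
 \le2+2\sin\theta .
\]
Thus $\norm{\dot A}^2\le(2+2\sin\theta)^2+4\cos^2\theta\le16$. Apply Lemma~\ref{lem:glue}.
\end{proof}

\section{Changing the length of the update}\label{sec:length}

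Theorem~\ref{thm:optimal} exploits the length of the update, which a step size could correct. Is the direction itself necessarily sensitive? Allowing every descent rule reduces the cost from $m$ to $\sqrt m$, and in high dimension it can be reduced no further.

\begin{theorem}[Optimal order with free length]\label{thm:free}
Let $m\ge2$ and $p\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The equal-budget Nash direction, rescaled to length $\chi$, is a scale-invariant descent rule with Lipschitz constant at most $\sqrt{m+1}$.
\item Some scale-invariant descent rule has Lipschitz constant at most $6\sqrt p$.
\item Every scale-invariant descent rule has Lipschitz constant at least $\frac1{54}\sqrt{\min\{m,p\}}$.
\end{enumerate}
\end{theorem}

\subsection{Two directions rescaled to the stationarity measure}
Both upper bounds use a rule $A=\chi u$, extended by zero, with $u$ a unit vector. Almost everywhere,
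\begin{equation}\label{eq:polar}
 \norm{\dot A}^2=\dot\chi^2+\chi^2\norm{\dot u}^2\le1+\chi^2\norm{\dot u}^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}(a)]
Lemma~\ref{lem:local} and $\chi s\le1$ give $\chi\norm{\dot u}\le\sqrt m$. Apply \eqref{eq:polar} and Lemma~\ref{lem:glue}.
\end{proof}

For (b) we use the center of mass of the non-conflicting directions, familiar from Bayes point machines~\cite{herbrich}. We also use the Brascamp--Lieb inequality \cite[Theorem~4.1]{brascamp}. If $V$ has density proportional to $e^{-U}$ with $U\in C^2(\R^p)$ and $\nabla^2U\succeq I$, it gives, for every polynomial $f$,
\begin{equation}\label{eq:poincare}
 \Var f(V)\le\E\norm{\nabla f(V)}^2 .
\end{equation}
Taking $U(v)=\norm v^2/2+k\sum_i\max\{0,-g_i^\top v\}^3$ and letting $k\to\infty$ extends \eqref{eq:poincare} to a standard Gaussian conditioned on $G^\top V\ge0$, provided $\chi(G)>0$.

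\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
\emph{Define the direction.}
Assume $\chi>0$. Let $\varphi$ be the standard Gaussian density, and put
\[
 P=\{v:G^\top v\ge0\},\qquad M=\int_Pv\,\varphi(v)\,dv .
\]
The cone $P$ has nonempty interior and is unchanged by rescaling the columns. It contains $M$ by convexity. It is also invariant under reflection across the span of the columns, so $M$ lies in that span.

Let $h$ be the unit vector along the shortest point of the hull. Then $g_i^\top h\ge\chi$, and $h^\top v\ge0$ on $P$. In coordinates $v=y+rh$ with $y\perp h$,
\[
 P=\{y+rh:r\ge\rho(y)\},\qquad \rho(y)=\max_i\frac{-g_i^\top y}{g_i^\top h}\ge0 .
\]
Let $V$ be a standard Gaussian conditioned on $P$, with mean $\mu=M/\int_P\varphi$. Given $y$, its coordinate $r$ is a standard normal conditioned to exceed a nonnegative number. Hence $\norm\mu\ge h^\top\mu\ge\sqrt{2/\pi}$. We may therefore set $u=M/\norm M$, and $A=\chi u$ is a scale-invariant descent rule.

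\emph{Differentiate the boundary.}
Keep $h$ fixed while $G$ moves through nearby times. The function $\rho(y)$ is Lipschitz in time with constant $O(\norm y)$, so $M$ is locally Lipschitz. Write $v_y=y+\rho(y)h$. At the current time, the right derivative of $\rho(y)$ is $-\dot g_i^\top v_y/(g_i^\top h)$ for an active index $i$. Thus $|\dot\rho(y)|\le\norm{v_y}/\chi$. Dominated convergence gives the right derivative
\[
 \dot M=-\int_{h^\perp}v_y\,\dot\rho(y)\,\varphi(v_y)\,dy .
\]
Fix a unit vector $e\perp M$ and put $\psi(v)=|e^\top v|\,\norm v$. Integrating $-\partial_r(\psi\varphi)$ over $r\ge\rho(y)$ gives
\[
 \chi\,|e^\top\dot M|\le\int_{h^\perp}\psi(v_y)\varphi(v_y)\,dy
 =\int_P\bigl((h^\top v)\psi-\partial_r\psi\bigr)\varphi\,dv .
\]
Here $|\partial_r\psi|\le2\norm v$ almost everywhere. Conditioning on a cone preserves the radial distribution, so $\E\norm V^2=p$. With $f(v)=(h^\top v)(e^\top v)$, Cauchy--Schwarz yields
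\begin{equation}\label{eq:centroid}
 \chi\,\frac{|e^\top\dot M|}{\norm M}\le\sqrt p\;\frac{\sqrt{\E f(V)^2}+2}{\norm\mu}.
\end{equation}

\emph{Bound the moment.}
By \eqref{eq:poincare}, both $h^\top V$ and $e^\top V$ have variance at most one. The latter has mean zero, so $|\E f(V)|\le1$. Applying \eqref{eq:poincare} to $f$ gives
\[
 \E f(V)^2\le1+2\E(e^\top V)^2+2\E(h^\top V)^2\le5+2\norm\mu^2 .
\]
The right side of \eqref{eq:centroid} is therefore at most $(\sqrt{5\pi/2+2}+\sqrt{2\pi})\sqrt p<5.7\sqrt p$. Maximizing over $e$ gives $\chi\norm{\dot u}\le5.7\sqrt p$. Equation~\eqref{eq:polar} and Lemma~\ref{lem:glue} finish the proof.
\end{proof}

\subsection{A lower bound from a cube of instances}
We build one instance for each sign vector $\sigma\in\{-1,1\}^n$ and force the update to correlate with $\sigma$. Call two sign vectors \emph{neighbors} if they differ in one coordinate. The next lemma averages over the edges of the cube, a device that goes back to Enflo~\cite{enflo}.

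\begin{lemma}[Some edge is long]\label{lem:cube}
For each $\sigma$, let $u^\sigma=(r,x,z)\in\R\times\R^n\times\R^n$ be a unit vector such that
\begin{equation}\label{eq:forced}
 \sqrt n\,|x_j|\le2r\quad\text{for all }j,\qquad \norm z\le r/2,\qquad
 \sum_j|\sqrt n\,x_j-\sigma_jr|\le nr/2 .
\end{equation}
Then some neighbors satisfy $\norm{u^\sigma-u^{\sigma'}}\ge2/(5\sqrt n)$.
\end{lemma}
\begin{proof}
The first two conditions give $r\ge0$ and $1\le(1+4+\frac14)r^2$, so $r\ge2/5$. The third gives $nr-\sqrt n\,\sigma^\top x\le nr/2$. Hence $\sigma^\top x^\sigma\ge\sqrt n/5$ for every $\sigma$. Let $\sigma$ be uniform and let $\sigma^{(j)}$ have its $j$th sign reversed. Then
\[
 \frac{\sqrt n}5\le\sum_j\E\,\sigma_jx_j^\sigma
 =\frac12\sum_j\E\,\sigma_j\bigl(x_j^\sigma-x_j^{\sigma^{(j)}}\bigr)
 \le\frac n2\max_{\sigma,j}\norm{u^\sigma-u^{\sigma^{(j)}}}.\qedhere
\]
\end{proof}

For nonzero vectors $v,v'$ with unit directions $u,u'$, expanding the square gives $\norm{v-v'}^2\ge\norm v\norm{v'}\norm{u-u'}^2$. The unit directions of a descent rule on $\{\chi>0\}$ therefore satisfy
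\begin{equation}\label{eq:angle}
 \norm{u(G)-u(G')}\le\frac{\Lip(A)\,\cnorm{G-G'}}{\min\{\chi(G),\chi(G')\}} .
\end{equation}
Scale invariance lets us choose the units separately for each edge before applying this bound.

\begin{proof}[Proof of Theorem~\ref{thm:free}(c)]
Put $k=\min\{m,p\}$. For $k\le4$ the bound $\Lip(A)\ge1$ suffices. Otherwise set $n=\lfloor(k-1)/4\rfloor$, so that $4n+1\le k\le8n$.

\emph{Build the instances.}
Use coordinates $(r,x,z)$ on a subspace of dimension $2n+1$. Let the columns of $G^\sigma$ be the gradients of the $4n+1$ linear functions
\begin{equation}\label{eq:forms}
 2r\pm\sqrt n\,x_j,\qquad
 nz_j\pm(\sqrt n\,x_j-\sigma_jr)\qquad(j=1,\ldots,n),\qquad
 \frac r2-\sum_jz_j .
\end{equation}
Repeat the last column to obtain $m$ columns. For a given index $j$, consider the point
\[
 r=1,\qquad x=\sigma/\sqrt n,\qquad z_j=\frac25,\qquad z_l=\frac1{10n}\quad(l\ne j).
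\]
Its norm is at most $3/2$. At this point the two functions containing $\sigma_j$ equal $2n/5$, and all the others are at least $1/(10n)$. In particular, $\chi(G^\sigma)>0$.

\emph{Find a long edge.}
The unit direction $u^\sigma$ of $A(G^\sigma)$ lies in the chosen subspace and makes every function in \eqref{eq:forms} nonnegative. This gives $z\ge0$ and $\sum_jz_j\le r/2$, and then all of \eqref{eq:forced}. Take neighbors $\sigma,\sigma'$ from Lemma~\ref{lem:cube}, differing in coordinate $j$.

\emph{Choose the units for that edge.}
Let $D$ leave the two columns containing $\sigma_j$ unchanged and multiply all other columns by $4n^2$. The points above, together with \eqref{eq:witness}, give
\[
 \chi(G^\sigma D),\ \chi(G^{\sigma'}D)\ge\frac{2n/5}{3/2}=\frac{4n}{15},
 \qquad \cnorm{G^\sigma D-G^{\sigma'}D}=2 .
\]
The unit directions are still $u^\sigma$ and $u^{\sigma'}$. By \eqref{eq:angle},
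\[
 \frac2{5\sqrt n}\le\frac{15\Lip(A)}{2n},
 \qquad\text{so}\qquad
 \Lip(A)\ge\frac{4\sqrt n}{75}\ge\frac{\sqrt k}{54}.\qedhere
\]
\end{proof}

\section{Giving up scale invariance}\label{sec:entropy}

It remains to check that the polynomial lower bounds are caused by scale invariance. For comparison we use entropy smoothing~\cite{nesterov}. Entropic task weights also appear in \cite{chayti}. We choose the temperature proportional to $\chi^2$, which keeps the update non-conflicting at every scale.

\begin{proposition}[The cost of avoiding conflict alone]\label{prop:entropy}
For every $p$, some simplex rule has $\Lip(A)\le1+\sqrt{8\log m}$. If $m\ge4$ and $p\ge\log_2m$, every descent rule has $\Lip(A)\ge\frac1{15}\sqrt{\lfloor\log_2m\rfloor-1}$.
\end{proposition}
\begin{proof}
\emph{Define the rule.}
Set $A=0$ when $\chi=0$. Otherwise put $\tau=\chi^2/(2\log m)$ and $A(G)=d=Gw$, where $w$ minimizes
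\[
 \tfrac12\norm{Gw}^2+\tau\sum_iw_i\log w_i\qquad\text{over }\simplex .
\]
The minimizer is unique and positive. It is smooth in $(G,\tau)$ because the Hessian is positive definite. The first-order condition reads $g_i^\top d+\tau\log w_i=\nu$ for a common $\nu$. Averaging with weights $w$ gives
\[
 g_i^\top d\ge\nu\ge\norm d^2-\tau\log m\ge\norm d^2/2 .
\]
So $A$ is a simplex rule. Comparison with the minimum-norm weights gives $\norm d^2\le\chi^2+2\tau\log m=2\chi^2$.

\emph{Bound the derivative.}
Differentiate the first-order condition at a time where $\dot\chi$ exists. Multiply by $\dot w_i$ and sum, using $\sum_i\dot w_i=0$ and $G\dot w=\dot d-\dot Gw$. With $J^2=\sum_i\dot w_i^2/w_i$ and $S^2=\sum_iw_i\log^2w_i$, we obtain
\begin{align*}
 \norm{\dot d}^2+\tau J^2
 &=\dot d^\top\dot Gw-\sum_i\dot w_i\bigl(\dot g_i^\top d+\dot\tau\log w_i\bigr)\\
 &\le\norm{\dot d}+J\bigl(\norm d+|\dot\tau|S\bigr).
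\end{align*}
Since $\log x\le\sqrt x$, we have $0\le\log(1/w_i)\le\log m+(mw_i)^{-1/2}$, and hence $S\le\log m+1$. Also $|\dot\tau|\le\chi/\log m$. The last bracket is thus at most $(\sqrt2+1+1/\log2)\chi\le4\chi$. Therefore
\[
 \norm{\dot d}^2\le\norm{\dot d}+4\chi J-\tau J^2\le\norm{\dot d}+8\log m .
\]
This gives $\norm{\dot d}\le1+\sqrt{8\log m}$, and Lemma~\ref{lem:glue} applies.

\emph{Prove the lower bound.}
Let $n=\lfloor\log_2m\rfloor-1$. On coordinates $(r,x)\in\R\times\R^n$, take the gradients of
\[
 2r\pm\sqrt n\,x_j\quad(j=1,\ldots,n),\qquad
 \frac r2-\frac1n\,\omega^\top(\sqrt n\,x-r\sigma)\quad(\omega\in\{-1,1\}^n).
\]
There are $2n+2^n\le m$ of them, and we repeat the first as needed. The point $(1,\sigma/\sqrt n)$ shows that $\chi\ge1/(2\sqrt2)$. Neighboring matrices are at distance $2/n$. The unit direction of a descent rule satisfies \eqref{eq:forced} with $z=0$. Lemma~\ref{lem:cube} and \eqref{eq:angle} give $2/(5\sqrt n)\le4\sqrt2\,\Lip(A)/n$, so $\Lip(A)\ge\sqrt n/15$.
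\end{proof}

The two cube constructions impose the same $\ell_1$ constraint. Here it is written with $2^n$ inequalities, while \eqref{eq:forms} uses auxiliary variables and only $O(n)$ inequalities. A scale-invariant rule has to be stable in every choice of units at once, and this makes the short description as hard as the long one.

\section{Conclusion}\label{sec:conclusion}

Simplex normalization turns the diverging Nash weights into a globally Lipschitz update, with constant $1/\beta_{\min}$. From dimension three onward, continuity and scale invariance force every simplex rule to have budgets on parallel gradients. The smallest of those budgets limits its stability, and equal-budget Nash-MTL is exactly optimal. Freeing the length lowers the optimum to order $\sqrt m$ when $p\ge m$, and the Nash direction is again optimal up to a constant.

These are worst-case statements about exactly computed directions. We have not determined the best planar constant or the leading constant in Theorem~\ref{thm:free}. We also do not claim that Nash-MTL is the only minimizer in Theorem~\ref{thm:optimal}, which fixes a minimizer only on parallel gradients.

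\section{Disclosure}
An AI system produced the results and the text of this paper. The proofs have not been independently refereed.

\begingroup\small
\begin{thebibliography}{99}
\bibitem{aczel} J.~Acz\'el and C.~Wagner. A characterization of weighted arithmetic means. \emph{SIAM J. Algebraic Discrete Methods}, 1:259--260, 1980.
\bibitem{brascamp} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
\bibitem{chayti} E.~M. Chayti, A.~Mirrokni, and M.~Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
\bibitem{choueifaty} Y.~Choueifaty, T.~Froidure, and J.~Reynier. Properties of the most diversified portfolio. \emph{J. Investment Strategies}, 2(2):49--70, 2013.
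\bibitem{enflo} P.~Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.}, 8:103--105, 1969.
\bibitem{herbrich} R.~Herbrich, T.~Graepel, and C.~Campbell. Bayes point machines. \emph{J. Mach. Learn. Res.}, 1:245--279, 2001.
\bibitem{hu} Z.~Hu, K.~Ho, and Y.~Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
\bibitem{huang} C.~Huang and L.~Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
\bibitem{navon} A.~Navon, A.~Shamsian, I.~Achituve, H.~Maron, K.~Kawaguchi, G.~Chechik, and E.~Fetaya. Multi-task learning as a bargaining game. In \emph{ICML}, 2022.
\bibitem{nesterov} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103:127--152, 2005.
\bibitem{oliveira} I.~F.~D. Oliveira and R.~H.~C. Takahashi. An incremental descent method for multi-objective optimization. arXiv:2105.11845, 2021.
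\bibitem{yost} K.~Przes\l awski and D.~Yost. Continuity properties of selectors and Michael's theorem. \emph{Michigan Math. J.}, 36:113--134, 1989.
\bibitem{quinton} P.~Quinton and V.~Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.
\bibitem{spinu} F.~Spinu. An algorithm for computing risk parity weights. SSRN preprint, 2013.
\bibitem{svaiter} B.~F. Svaiter. The multiobjective steepest descent direction is not Lipschitz continuous, but is H\"older continuous. \emph{Oper. Res. Lett.}, 46:430--433, 2018. arXiv:1802.01402.
\bibitem{zhao} J.~Zhao. Nash gradient aggregation as risk budgeting. arXiv:2611.35897, 2026.
\end{thebibliography}
\endgroup

\appendix
\section{A worked example with two tasks}\label{app:example}

For two tasks with equal budgets, subtracting the equations in \eqref{eq:nash} gives $a_1\norm{g_1}=a_2\norm{g_2}$. Thus, when $\chi>0$,
\[
 N_\beta(G)=\frac{\norm{g_2}\,g_1+\norm{g_1}\,g_2}{\norm{g_1}+\norm{g_2}} .
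\]
Following the idea of Svaiter's example~\cite{svaiter}, take a small $\theta>0$ and compare
\[
 G=\begin{pmatrix}1&1\\ \theta&-\theta\end{pmatrix},\qquad
 G'=\begin{pmatrix}1-\theta^2&1+\theta^2\\ \theta&-\theta\end{pmatrix},\qquad
 \cnorm{G-G'}=\theta^2 .
\]
Both methods return $(1,0)^\top$ at $G$. The hull of $G'$ consists of the points $(1-r\theta^2,r\theta)^\top$ with $|r|\le1$. MGDA chooses $r=1/(1+\theta^2)$, so its output moves by at least $\theta/(1+\theta^2)$. Nash-MTL chooses
\[
 r=\frac{\norm{g_2'}-\norm{g_1'}}{\norm{g_2'}+\norm{g_1'}}=\theta^2+O(\theta^4),
\]
so its output moves by $O(\theta^3)$. The difference quotient of MGDA diverges as $\theta\downarrow0$. That of Nash-MTL tends to zero here, and Theorem~\ref{thm:nash} bounds it by $2$ for every pair of two-task matrices.

\end{document}
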